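\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\condexp}[1]{\mathbb{E}\left[#1\,\middle|\,\mathcal{F}_{t-1}\right]}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Sample Path Convergence Time of the Drift-Plus-Penalty Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift-plus-penalty algorithm minimizes a time average cost under time average constraints without knowing the statistics of the system. Wei, Yu and Neely proved that, with probability at least $1-2\delta$, its sample path averages form an $\mathcal{O}(\varepsilon)$ approximation after $\frac{1}{\varepsilon^2}\max\{\log^2\frac1\varepsilon\log\frac2\delta,\log^3\frac2\delta\}$ slots. This paper derives their theorem from one deterministic telescoping inequality and Azuma's inequality, each used twice. The proof needs no stopped process, no exponential tail bound for the queues and no union bound over slots. It also gives more: for any number of constraints, $\frac{1}{2\varepsilon^2}\log\frac1\delta$ slots suffice, and the approximation holds at all later times simultaneously.
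\end{abstract}

\section{Introduction}
Consider a system driven by independent and identically distributed (i.i.d.) random events $w[1],w[2],\ldots$ with values in a set $W$ and with an unknown law. After seeing $w[t]$, a controller selects a vector $\mathbf{z}[t]=(z_0[t],z_1[t],\ldots,z_L[t])$ from a set $\mathcal{A}(w[t])\subseteq\mathbb{R}^{L+1}$. With $\overline{z}_l=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tz_l[t]$, its problem is
\begin{align}
\min~~&\overline{z}_0\label{obj}\\
\textrm{s.t.}~~&\overline{z}_l\leq0,\quad l=1,\ldots,L,\\
&\mathbf{z}[t]\in\mathcal{A}(w[t]),\quad t=1,2,\ldots,\label{options}
\end{align}
understood with probability 1. As in \cite{WYN}, the problem is taken to be feasible, with a minimum $z^{opt}$ attained by some policy.

\subsection{Related problems and applications}
The standard example is a wireless network in which $w[t]$ lists channel states and arrivals, $z_0[t]$ is the power spent, and $z_l[t]$ is the excess of arrivals over service for user $l$. This and many other applications are developed in \cite{GNT,Neely2010}.

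\subsection{The drift-plus-penalty algorithm}
Write $\mathbf{y}[t]=(z_1[t],\ldots,z_L[t])$. The algorithm \cite{GNT,Neely2010} has a parameter $V>0$ and keeps virtual queues $\mathbf{Q}[t]=(Q_1[t],\ldots,Q_L[t])$, starting from $\mathbf{Q}[1]=\mathbf{0}$. Slot $t$ consists of two steps.
\begin{itemize}
\item Choose $\mathbf{z}[t]\in\mathcal{A}(w[t])$ to minimize
\begin{equation}\label{dpp}
Vz_0[t]+\mathbf{Q}[t]\cdot\mathbf{y}[t].
\end{equation}
\item For $l=1,\ldots,L$, set
\begin{equation}\label{update}
Q_l[t+1]=\max\{Q_l[t]+z_l[t],0\}.
\end{equation}
\end{itemize}

\subsection{Related algorithms and convergence time}
With $V=1/\varepsilon$, the algorithm is almost surely feasible and $\mathcal{O}(\varepsilon)$-optimal in the limit \cite{Neely2012}. Its expected averages reach this accuracy in $\mathcal{O}(1/\varepsilon^2)$ slots, and Neely \cite{Neely2014} gives a short proof of that fact.

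The finite time sample path guarantee quoted in the abstract is Theorem~2 of Wei, Yu and Neely \cite{WYN}. Its difficulty is that the natural supermartingale has increments containing the unbounded term $\mathbf{Q}[t]\cdot\mathbf{y}[t]$. They stop the process when the queues become large, prove an exponential tail bound for the queues by drift analysis in the style of Hajek \cite{Hajek}, and sum this bound over the slots. Later high probability analyses of related primal-dual updates \cite{YNW,CSCM} also begin by bounding the queues. Another line of work builds an exponential Lyapunov function into the decisions \cite{SV,YLL,Aggarwal}, and so concerns different algorithms.

The closest precedent for our argument is Section~IV of \cite{WYN}, which treats $L=1$. There the queue is clipped at a level of order $V$ inside the supermartingale. The clipped sum is then controlled by cutting the path into excursions above that level, and the constraint is again handled by the exponential tail bound. The resulting convergence time is $\frac{1}{\varepsilon^2}\log^2\frac1\delta$.

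\subsection{Contributions and roadmap to proof}
We prove the convergence time $\frac{1}{2\varepsilon^2}\log\frac1\delta$ for every $L$, for the same algorithm and under the same assumptions. This contains Theorems~2 and~3 of \cite{WYN}. After the usual comparison with other policies, the proof has three steps.
\begin{enumerate}
\item Replace the length of $\mathbf{Q}[t]$ by a bounded function $g$ of that length, keeping its direction. Two choices of $g$ give two supermartingales with bounded increments.
\item Show that the modified terms still telescope, with the same error $B^2/2$ per slot as the quadratic drift.
\item Apply Azuma's inequality. One choice of $g$ bounds the objective and the other bounds the constraints.
\end{enumerate}

The idea of clipping comes from \cite{WYN}, and for $L=1$ our first supermartingale is theirs, up to the clipping level. The additions here are Step~2, which replaces the excursion analysis and works in every dimension, and the second choice of $g$, which replaces the queue tail bound.

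Step~2 is a drift calculation for the Lyapunov function $\int_0^{\|\mathbf{Q}\|}g(s)\,ds$, which for the first choice of $g$ is Huber's function \cite{Huber}. Drift calculations for nonquadratic functions are well established; see, for instance, \cite{Neely2012,ES,SV}. The only theorems we import into the proof are the strong law of large numbers and the maximal inequality for nonnegative supermartingales.

\section{Assumptions and Preliminaries}
\subsection{Basic assumptions}
The following hypotheses are those of \cite{WYN} and are in force throughout. Norms are Euclidean and logarithms are natural.

\begin{assumption}\label{bounded}
There are constants $z_{\max},B>0$ such that every option $(z_0,\mathbf{y})\in\mathcal{A}(w)$, $w\in W$, has $|z_0|\leq z_{\max}$ and $\|\mathbf{y}\|\leq B$.
\end{assumption}

\begin{assumption}
Each option set $\mathcal{A}(w)$ is compact.
\end{assumption}

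\begin{assumption}\label{slack}
($\xi$-slackness) For some $\xi>0$, there is a randomized choice $\mathbf{z}^{(\xi)}[t]\in\mathcal{A}(w[t])$, based on $w[t]$ alone, with $\mathbb{E}[z_l^{(\xi)}[t]]\leq-\xi$ for $l=1,\ldots,L$.
\end{assumption}

In particular $|z^{opt}|\leq z_{\max}$. As usual, all decision rules, including the minimizer of \eqref{dpp}, are taken to be measurable. Let $\mathcal{F}_t$ be generated by the events and decisions of slots $1,\ldots,t$, with $\mathcal{F}_0$ trivial. Then $\mathbf{Q}[t]$ is $\mathcal{F}_{t-1}$-measurable and $w[t]$ is independent of $\mathcal{F}_{t-1}$. We fix the constants
\[
C=\frac{4z_{\max}}{\xi},\qquad a=CV,
\]
so that $2Vz_{\max}=a\xi/2$.

\subsection{Properties of the queue update}
Denote the length of the queue vector, and the component of $\mathbf{y}[t]$ along it, by
\[
q[t]=\|\mathbf{Q}[t]\|,\qquad r[t]=\frac{\mathbf{Q}[t]\cdot\mathbf{y}[t]}{q[t]},
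\]
with $r[t]=0$ when $q[t]=0$. Thus $|r[t]|\leq B$ and $\mathbf{Q}[t]\cdot\mathbf{y}[t]=q[t]r[t]$. On every sample path,
\begin{gather}
|q[t+1]-q[t]|\leq B,\label{step}\\
\Delta[t]\triangleq\frac{q[t+1]^2-q[t]^2}{2}\leq q[t]r[t]+\frac{B^2}{2},\label{drift}\\
\sum_{t=1}^Tz_l[t]\leq q[T+1],\quad l=1,\ldots,L.\label{violation}
\end{gather}
These follow, in order, from three consequences of \eqref{update}: $|Q_l[t+1]-Q_l[t]|\leq|z_l[t]|$, $Q_l[t+1]^2\leq(Q_l[t]+z_l[t])^2$, and $z_l[t]\leq Q_l[t+1]-Q_l[t]$.

\subsection{Comparison with other policies}
The decision rule enters only through the next lemma. Both comparisons are standard (see Lemmas~1 and~5 of \cite{WYN}), and we prove them directly.

\begin{lemma}\label{comparison}
For every $t\geq1$,
\begin{gather}
\condexp{V(z_0[t]-z^{opt})+q[t]r[t]}\leq0,\label{optimal}\\
\condexp{r[t]}\leq-\xi/2\quad\text{if }q[t]>a.\label{inward}
\end{gather}
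\end{lemma}
\begin{proof}
For a fixed $\blam\in[0,\infty)^L$, put
\[
\phi(\blam,w)=\min_{(z_0,\mathbf{y})\in\mathcal{A}(w)}\{Vz_0+\blam\cdot\mathbf{y}\}
\]
and $h(\blam)=\mathbb{E}[\phi(\blam,w[1])]$. Since the algorithm minimizes \eqref{dpp} and $w[t]$ is independent of $\mathcal{F}_{t-1}$,
\begin{equation}\label{dual}
\condexp{Vz_0[t]+q[t]r[t]}=h(\mathbf{Q}[t]).
\end{equation}

An optimal policy $(z_0^*[t],\mathbf{y}^*[t])$ for \eqref{obj}--\eqref{options} satisfies $\phi(\blam,w[t])\leq Vz_0^*[t]+\blam\cdot\mathbf{y}^*[t]$ in every slot. Average over time and take the upper limit. The strong law of large numbers gives $h(\blam)\leq Vz^{opt}$. This holds for every $\blam$, so \eqref{dual} yields \eqref{optimal}.

The policy of Assumption~\ref{slack} gives
\[
h(\blam)\leq Vz_{\max}-\xi\sum_{l=1}^L\lambda_l\leq Vz_{\max}-\xi\|\blam\|.
\]
With \eqref{dual} and $z_0[t]\geq-z_{\max}$, this shows
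\[
q[t]\,\condexp{r[t]}\leq2Vz_{\max}-\xi q[t]=\xi\left(\frac a2-q[t]\right).
\]
Dividing by $q[t]>a$ gives \eqref{inward}.
\end{proof}

\section{Convergence Time Analysis}
\subsection{Construction of two supermartingales}
For $s\geq0$, define
\[
g_1(s)=\min\{s,a\},\qquad g_2(s)=g_1(\max\{s-a,0\}).
\]
Each function rises from $0$ to $a$ with slope one and is otherwise constant. The first rises on $[0,a]$ and the second on $[a,2a]$. Set
\begin{align*}
X[t]&=V(z_0[t]-z^{opt})+g_1(q[t])r[t],\\
Y[t]&=g_2(q[t])r[t].
\end{align*}

\begin{lemma}\label{increments}
The partial sums of $X[t]$ and of $Y[t]$ are supermartingales, and
\[
|X[t]|\leq V(2z_{\max}+CB),\qquad|Y[t]|\leq aB.
\]
\end{lemma}
\begin{proof}
Both sequences are adapted, and the bounds follow from $0\leq g_1,g_2\leq a$ and Assumption~\ref{bounded}. If $q[t]\leq a$, then $Y[t]=0$, and $\condexp{X[t]}\leq0$ is \eqref{optimal}. If $q[t]>a$, then \eqref{inward} gives $\condexp{Y[t]}\leq0$ and
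\[
\condexp{X[t]}\leq2Vz_{\max}-a\xi/2=0.\qedhere
\]
\end{proof}

\subsection{A telescoping inequality}
Summing \eqref{drift} gives the case $g(s)=s$ of the following lemma. The point is that the same bound holds for $g_1$ and $g_2$.

\begin{lemma}\label{telescope}
Let $g:[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $g(0)=0$. On every sample path and for every $T\geq1$,
\[
\int_0^{q[T+1]}g(s)\,ds\leq\sum_{t=1}^Tg(q[t])r[t]+\frac{B^2T}{2}.
\]
\end{lemma}
\begin{proof}
Fix $t$ and let $d=q[t+1]-q[t]$, so that $\Delta[t]=q[t]d+d^2/2$. Since $0\leq g(s)\leq s$, we can write $g(q[t])=\theta q[t]$ with $\theta\in[0,1]$. Then
\begin{align*}
\int_{q[t]}^{q[t+1]}g(s)\,ds&\leq g(q[t])\,d+\frac{d^2}{2}\\
&=\theta\Delta[t]+(1-\theta)\frac{d^2}{2}\\
&\leq g(q[t])r[t]+\frac{B^2}{2}.
\end{align*}
The first line holds for either sign of $d$ because $|g(s)-g(q[t])|\leq|s-q[t]|$. The last line uses \eqref{step} and \eqref{drift}. Now sum over $t$ and recall that $q[1]=0$.
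\end{proof}

\subsection{Convergence time bound}
\begin{theorem}\label{main}
Let $\varepsilon>0$ and $\delta\in(0,1)$, and run the algorithm with $V=1/\varepsilon$. With probability at least $1-2\delta$, the inequalities
\begin{align}
\frac1T\sum_{t=1}^Tz_0[t]&\leq z^{opt}+\left(4z_{\max}+2CB+\frac{B^2}{2}\right)\varepsilon,\label{main-obj}\\
\frac1T\sum_{t=1}^Tz_l[t]&\leq\left(6C+2B+\frac{B^2}{2C}\right)\varepsilon\label{main-con}
\end{align}
hold simultaneously for all $l\in\{1,\ldots,L\}$ and all integers $T\geq T_0\triangleq\frac{1}{2\varepsilon^2}\log\frac1\delta$. Here $C=4z_{\max}/\xi$.
\end{theorem}
\begin{proof}
There is nothing to prove unless $\delta<1/2$, and in that case $T_0\geq1/(3\varepsilon^2)$. By Lemma~\ref{increments}, Azuma's inequality (Lemma~\ref{azuma} in the appendix) applies to $X$ and to $Y$. With $x=2\varepsilon$, each application fails with probability at most $e^{-2\varepsilon^2T_0}=\delta$. Hence, with probability at least $1-2\delta$, for all $T\geq T_0$,
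\begin{align}
\sum_{t=1}^TX[t]&\leq2\varepsilon V(2z_{\max}+CB)T,\label{sumX}\\
\sum_{t=1}^TY[t]&\leq2\varepsilon aBT.\label{sumY}
\end{align}
Fix such a sample path and such a $T$.

\emph{Objective.} Apply Lemma~\ref{telescope} to $g_1$. The integral is nonnegative, so
\[
V\sum_{t=1}^T(z_0[t]-z^{opt})\leq\sum_{t=1}^TX[t]+\frac{B^2T}{2}.
\]
Insert \eqref{sumX} and divide by $VT$ to obtain \eqref{main-obj}.

\emph{Constraints.} Apply Lemma~\ref{telescope} to $g_2$. This function is nonnegative and equals $a$ on $[2a,\infty)$, so
\begin{align*}
a\,(q[T+1]-2a)&\leq\int_0^{q[T+1]}g_2(s)\,ds\\
&\leq\sum_{t=1}^TY[t]+\frac{B^2T}{2}.
\end{align*}
Insert \eqref{sumY}, divide by $aT$ and use \eqref{violation}:
\[
\frac1T\sum_{t=1}^Tz_l[t]\leq\frac{q[T+1]}{T}\leq\frac{2a}{T}+2B\varepsilon+\frac{B^2}{2a}.
\]
Since $a=C/\varepsilon$ and $1/T\leq3\varepsilon^2$, this gives \eqref{main-con}.
\end{proof}

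\subsection{Comparison with the earlier bounds}
The coefficients of $\varepsilon$ in Theorem~\ref{main} depend only on $z_{\max}$, $B$ and $\xi$. In the nontrivial range $\delta<1/2$ we have $\log\frac2\delta>1$ and $\log\frac1\delta>\frac12$, and therefore
\[
T_0\leq\frac{1}{\varepsilon^2}\log^3\frac2\delta
\quad\text{and}\quad
T_0\leq\frac{1}{\varepsilon^2}\log^2\frac1\delta.
\]
By the first inequality, Theorem~\ref{main} covers every
\[
T\geq\frac{1}{\varepsilon^2}\max\left\{\log^2\frac1\varepsilon\log\frac2\delta,~\log^3\frac2\delta\right\},
\]
which proves Theorem~2 of \cite{WYN} in full. By the second, it proves their Theorem~3 without the restriction $L=1$.

The order of $T_0$ cannot be lowered in general. Let $L=1$, let $w[t]$ be a fair random sign, and let $\mathcal{A}(w)=\{(w,-1)\}$. There is only one policy, and $z^{opt}=0$. For fixed $x\in(0,1)$, Cram\'er's theorem \cite{DZ} says that the average cost exceeds $x$ with probability $e^{-(I(x)+o(1))T}$ as $T\to\infty$, where
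\[
I(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)\leq x^2.
\]
So, as $\delta\to0$, a fixed accuracy $M\varepsilon<1$ with confidence $1-2\delta$ requires at least $(1-o(1))(M\varepsilon)^{-2}\log\frac1\delta$ slots.

\section{Conclusions}
The sample path convergence time of drift-plus-penalty can be established without first showing that the queues stay small. Clipping the length of the queue vector makes the increments bounded, and Lemma~\ref{telescope} shows that it adds nothing to the telescoping error. The argument does not reproduce the exponential queue tail of \cite{WYN}, which remains the sharper estimate when the backlog itself is of interest.

\appendices
\section{A basic concentration lemma}
We use the known time-uniform form of the Azuma--Hoeffding inequality; see \cite{HRMS} for its history. Its standard proof rests on Ville's maximal inequality \cite{Ville}: a nonnegative supermartingale with $M[0]=1$ satisfies $\Pr(\sup_TM[T]\geq b)\leq1/b$ for every $b>0$. For a single horizon $T$, which is all that the theorems of \cite{WYN} require, Markov's inequality suffices in its place.

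\begin{lemma}\label{azuma}
Let $c,x,T_0>0$. Suppose that, for each $t\geq1$, $D[t]$ is $\mathcal{F}_t$-measurable, $|D[t]|\leq c$ and $\condexp{D[t]}\leq0$. Then
\[
\Pr\left(\exists\,T\geq T_0:~\sum_{t=1}^TD[t]>cxT\right)\leq e^{-x^2T_0/2}.
\]
\end{lemma}
\begin{proof}
By scaling, take $c=1$. Convexity gives $e^{xD[t]}\leq\cosh x+D[t]\sinh x$, so
\[
\condexp{e^{xD[t]}}\leq\cosh x\leq e^{x^2/2}.
\]
Thus $M[T]=\exp\big(x\sum_{t=1}^TD[t]-x^2T/2\big)$ is a nonnegative supermartingale with $M[0]=1$. On the event in question, $M[T]>e^{x^2T/2}\geq e^{x^2T_0/2}$ for some $T$. Ville's inequality completes the proof.
\end{proof}

\end{document}
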